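# On Best Arm Identification When the Order of the Arms Is Partly Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best arm identification (Best-1-Arm) problem with $n$ Gaussian arms. Consider an algorithm that must be correct on every input but may be tuned to one instance. If it is also tuned to the order in which the arms are presented, it needs $\Theta(H\ln\delta^{-1})$ samples, where $H$ is the sum of the inverse squared gaps. If the order is random, it needs $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}))$ samples, where $\mathsf{Ent}$ is the gap entropy of Chen and Li.

We determine what happens in between, for every instance and up to universal constants. With $b$ bits of untrusted advice about the order, the gap entropy loses exactly the contribution of the $b$ best arms. If the order is known to follow one of $2^h$ patterns, then in the worst case exactly the $h$ best arms contribute. We also determine how many orderings can be fast for a single algorithm. In particular, the $\ln\ln n$ factor of Chen and Li becomes $\ln\ln(n/b)$ with advice, and on some instances it must be paid on all but a $2^{-n^{0.9}}$ fraction of the orderings.

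## 1 Introduction

In a pure exploration problem, an algorithm samples unknown distributions until it can answer a question about them with prescribed confidence. We consider the question of which distribution has the largest mean.

**Definition 1.1.** *Best-1-Arm:* An instance $I$ consists of $n\ge2$ arms with unit-variance Gaussian rewards and means $\mu_{[1]}>\mu_{[2]}\ge\dots\ge\mu_{[n]}$ in $[0,1]$. We name the arms by their ranks. An *ordering* $\pi\in\mathrm{Sym}(n)$ places arm $i$ at position $\pi(i)$, producing the input $\pi\circ I$. An algorithm $\mathbb A$ adaptively samples positions and returns one of them. It is *$\delta$-correct* if, on every input, it returns the best arm with probability at least $1-\delta$. Its expected number of samples is $T_{\mathbb A}(\pi\circ I)$.

Throughout, $0<\delta<0.1$ and all hidden constants are universal. Write

$$\Delta_{[i]}=\mu_{[1]}-\mu_{[i]},\qquad H=\sum_{i=2}^n\Delta_{[i]}^{-2},\qquad G_k=\{i\ge2: 2^{-k}\le\Delta_{[i]}<2^{-k+1}\}.$$

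The *gap entropy* $\mathsf{Ent}(I)$ is the entropy of the shares of $H$ contributed by the groups $G_k$.

Mannor and Tsitsiklis [15] proved that $\Omega(H\ln\delta^{-1})$ samples are needed on every input. For a single ordering nothing more can be proved, because an algorithm may anticipate that ordering and test each position at the right scale.

Chen and Li [5] went beyond this bound by shuffling the arms. They proved an $\Omega(H\ln\ln n)$ lower bound for some instances and proposed the average over all $n!$ orderings as an instance-wise benchmark. They conjectured that this *order-oblivious* benchmark is $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}(I)))$. After partial progress by Chen, Li and Qiao [6], the conjecture was proved by Aronow, Kallus and Lopatto [2] and by Yao, Zhao and Zhou [18].

Thus the gap entropy is the price of knowing nothing about the order, and it vanishes when the order is fully known. We ask how much one must know to avoid it. A closely related question is how many orderings can be fast for one algorithm. Chen and Li counted the fast gaps of an algorithm for the two-arm problem, but fast orderings do not seem to have been counted.

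| Source | Knowledge of the order | Sample complexity |
|---|---|---|
| [15, 13] | complete | $\Omega(H\ln\delta^{-1})$ |
| [5] | none | $\Omega(H\ln\ln n)$ on some instances |
| [2, 18] | none | $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}))$ |
| This paper (Thm 1.4) | $b$ bits | $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}_b))$ |
| This paper (Thm 1.6) | $b$ bits, worst list of $2^h$ patterns | $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}_{b,h}))$ |

*Table 1: Sample complexity as a function of what is known about the order.*

### 1.1 Our Contributions

Advice may speed an algorithm up, but the algorithm must remain $\delta$-correct whatever advice it receives. An algorithm with $b$ bits of advice is therefore a list of $2^b$ $\delta$-correct algorithms.

**Definition 1.2.** For an integer $b\ge0$ and a nonempty set $\Pi$ of orderings, let

$$\mathcal L_b(I,\delta,\Pi)=\inf_{\mathbb A_1,\dots,\mathbb A_{2^b}\ \delta\text{-correct}}\ \frac1{|\Pi|}\sum_{\pi\in\Pi}\ \min_a T_{\mathbb A_a}(\pi\circ I).$$

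The order-oblivious benchmark is $\mathcal L_0(I,\delta,\mathrm{Sym}(n))$. Our results involve the part of the gap entropy that comes from an interval of ranks.

**Definition 1.3.** (Partial gap entropy) For integers $b,h\ge0$, allowing $h=\infty$, let

$$p_k=\frac1H\sum_{i\in G_k,\ b<i\le h}\Delta_{[i]}^{-2},\qquad \mathsf{Ent}_{b,h}(I)=\sum_{k:\,p_k>0}p_k\ln p_k^{-1}.$$

We write $\mathsf{Ent}_b=\mathsf{Ent}_{b,\infty}$, so that $\mathsf{Ent}_0=\mathsf{Ent}$.

**Advice:** One bit pays for one arm, starting from the top.

**Theorem 1.4.** *For all $I,\delta,b$,*

$$\mathcal L_b(I,\delta,\mathrm{Sym}(n))=\Theta\big(H(\ln\delta^{-1}+\mathsf{Ent}_b(I))\big).$$

The case $b=0$ is the gap-entropy theorem of [2, 18]. The lower bound also holds when the $b$ bits come from an interactive helper who watches the samples (Remark 4.5). With $O(\log^2n+\log\log(4/\Delta_{[2]}))$ further bits, the upper bound is attained without tuning to $I$ (Theorem 3.5).

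**Fast orderings:** The same quantity governs the number of orderings on which one algorithm can be fast.

**Theorem 1.5.** *There are universal constants $c,C>0$ such that the following hold for all $I,\delta,b$, with $T_b=H(\ln\delta^{-1}+\mathsf{Ent}_b(I))$.*

1. *Every $\delta$-correct algorithm has $T_{\mathbb A}(\pi\circ I)\le cT_b$ for less than a $2^{-b}$ fraction of the orderings.*
2. *Some $\delta$-correct algorithm has $T_{\mathbb A}(\pi\circ I)\le CT_b$ for at least a $2^{-b}$ fraction of the orderings.*

For example, take $4^{m-k}$ arms of gap $2^{-k}$ for each $0\le k\le m$, as in the construction of [5]. For $b=\lceil n^{0.9}\rceil$, the ranks above $b$ contain $\Omega(m)$ whole groups, each with $p_k=1/(m+1)$. Hence every algorithm needs $\Omega(H\ln\ln n)$ samples on all but a $2^{-n^{0.9}}$ fraction of the orderings.

**Few candidate orderings:** Instead of limiting what is known, we can limit what is unknown. The *pattern* of an ordering assigns to each position the index $k$ of the group of its arm, and assigns $\infty$ to the position of the best arm.

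**Theorem 1.6.** *For all $I,\delta,b,h$,*

$$\max_{\Pi\text{ with at most }2^h\text{ patterns}}\mathcal L_b(I,\delta,\Pi)=\Theta\big(H(\ln\delta^{-1}+\mathsf{Ent}_{b,h}(I))\big).$$

So advice removes the arms of rank at most $b$ from the entropy, and a short list of candidates removes those of rank above $h$.

For $1\le b\le h\le n$, the largest possible value of $\mathsf{Ent}_{b,h}$ is $\ln\ln(eh/b)\pm O(1)$ (Proposition 2.2). This has two consequences for constant $\delta$. First, $\Theta(n)$ bits are necessary and sufficient to reach the Mannor–Tsitsiklis bound on all instances. Second, the shuffle in the $\Omega(H\ln\ln n)$ bound needs $n^{\Omega(1)}$ random bits. A random cyclic shift, for instance, can force only $O(H\ln\ln\ln n)$ samples.

**Techniques for the upper bound:** An arm can be tested at several scales at once if the error budget is divided among them, and the gap entropy is the cost of this division. We avoid the cost by guessing a scale for each position. For the top arms, the guess comes from a labeling that is right on these arms and arbitrary elsewhere. This takes $O(1)$ bits per arm, whereas naming a position takes $\log n$ bits. For ranks above $h$, the algorithm learns the pattern as it goes, auditing each position with probability proportional to the samples spent there.

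**Techniques for the lower bound:** The proofs in [2, 18] compare the instance with a common reference law having two best arms. They use the symmetry of a uniform ordering, which is lost when we condition on the advice. We instead look at what happens to the good arms of the instance itself. If an algorithm finishes quickly with most of a group, it also finishes at the same scale with a noticeable fraction of any fixed set $F$ of better arms. This fails with probability exponentially small in $|F|$, so it survives a union bound over the advice. Each arm of $F$ has only one final sample count, so few groups can be handled quickly.

### 1.2 Other Related Work

**Best-1-Arm:** Garivier and Kaufmann [9] found the exact complexity as $\delta\to0$ for a fixed instance, a regime in which the gap entropy is a lower-order term. Simchowitz, Jamieson and Recht [17] proved lower bounds at moderate confidence by averaging over permutations. The preprint [20] studies what trusting a prediction costs in error exponents, which is a different trade-off from ours.

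**Advice and certificates:** The order-oblivious benchmark of [5] follows Afshani, Barbay and Chan [1]. Its relation to the benchmark for a fixed ordering parallels that between unlabeled and ordinary certificates [10]. Our advice model follows non-interactive proofs of proximity [11]; see [7] for advice in online computation.

**Borrowed tools:** Our algorithm keeps the outline of the instance-wise algorithm in [2], namely mixture tests [16] against a threshold, followed by a confirmation. The labelings are a simple retrieval structure in the sense of [4]. The learning step combines weighted majority [14], sampled feedback [3] and cost-proportionate sampling [19]. Parallel simulation and the windows of sample counts come from [5]. Revealing most identities and keeping the rest hidden is a device familiar from noisy decision trees [8].

## 2 Preliminaries

We use two standard inequalities. By Ville's inequality, a nonnegative supermartingale starting at most at $1$ ever reaches $1/\eta$ with probability at most $\eta$. By the Chernoff bound, if $X$ is a sum of independent indicators or is hypergeometric [12], and $\mathbb EX\ge m$, then $\Pr[X<m/2]\le e^{-m/8}$.

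**Lemma 2.1** ([15, 13]). *Every $\delta$-correct algorithm satisfies $T_{\mathbb A}(\pi\circ I)=\Omega(H\ln\delta^{-1})$ for every $I$ and $\pi$.*

Since gaps do not decrease with rank, every $i\in G_k$ satisfies

$$H\ge(i-1)\Delta_{[i]}^{-2}>(i-1)4^{k-1}.\tag{1}$$

**Proposition 2.2.** *For $1\le b\le h\le n$, the supremum of $\mathsf{Ent}_{b,h}(I)$ over instances with $n$ arms is $\ln\ln(eh/b)\pm O(1)$.*

*Proof.* We have $p_k\le h4^k/H$ and $p\ln p^{-1}\le\sqrt p$. So the groups with $4^k\le H/h$ contribute $O(1)$. By (1), $p_k>0$ implies $4^k<4H/b$. Hence at most $\log_4(h/b)+2$ other groups contribute, and together they contribute at most the logarithm of this number plus $O(1)$.

Conversely, we may assume $m=\lfloor\log_4(h/b)\rfloor\ge2$. Let $\varepsilon$ be a sufficiently small power of $2$. Give ranks $2,\dots,b$ gap $\varepsilon$, ranks in $(b4^{j-1},b4^j]$ gap $2^j\varepsilon$ for $1\le j\le m$, and all later ranks gap $1$. Each of the $m$ middle groups has $1/(m+2)\le p_k\le1/m$. Thus $\mathsf{Ent}_{b,h}\ge\frac m{m+2}\ln m=\ln m-O(1)$. ∎

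## 3 An Upper Bound for Best-1-Arm with Advice

In this section, $0<\eta\le0.025$. A *weighting* is a finitely supported measure on $(0,1]$ of total mass at most $1$, and $\langle d\rangle$ denotes the unit mass at $d$.

### 3.1 Useful Building Blocks

**1. Mixture test:** Let $\xi$ be a threshold and $w$ a weighting. The procedure $\mathsf{Test}(\xi,w,\eta)$ draws rewards $X_1,X_2,\dots$ from one arm. With $S_t=\sum_{j\le t}(\xi-X_j)$, it *discards* the arm at the first time $\tau$ at which

$$\sum_d w(d)\exp\big(dS_\tau/4-d^2\tau/32\big)\ge1/\eta.$$

**Lemma 3.1.** *An arm of mean at least $\xi$ is discarded with probability at most $\eta$. If the mean is at most $\xi-d/4$ and $w(d)>0$, then*

$$\Pr[\tau>t]\le e^{-d^2t/512}\quad\text{for all integers }t\ge64d^{-2}\ln\frac1{\eta w(d)}.$$

*In particular, $\mathbb E\tau=O\big(d^{-2}\ln\frac1{\eta w(d)}\big)$.*

*Proof.* In the first case the sum is a supermartingale, and Ville's inequality applies. In the second case, $dS_t/4-d^2t/32$ has mean at least $d^2t/32$ and variance $d^2t/16$. The event $\tau>t$ forces it below $\ln\frac1{\eta w(d)}\le d^2t/64$. The Gaussian tail bound gives the claim. ∎

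**2. Parallel simulation:** We use the following variant of the transformation in [5].

**Lemma 3.2.** *Let $P(\eta)$ be a procedure, which may return nothing, that returns a suboptimal arm with probability at most $\eta$ on every input. There is a $\delta$-correct algorithm with the following property. Suppose that on some input, for all $\eta$, $P(\eta)$ returns the best arm within $K_0+K_1\ln\eta^{-1}$ samples with probability at least $2/3$, where $K_0\ge0$ and $K_1\ge1$. Then the algorithm takes $O(K_0+K_1\ln\delta^{-1})$ samples in expectation on that input.*

*Proof.* Let copy $0$ be any $\delta/2$-correct algorithm, and let copy $r\ge1$ be $P(\delta2^{-r-1})$. Run the copies on independent samples. Copy $r$ gets one sample in each round whose index is divisible by $2^r$. Return the first answer. By a union bound, this is $\delta$-correct.

Copy $r\ge1$ is the first copy of $P$ to succeed within its budget with probability at most $3^{1-r}$. In that case at most $2^{r+1}\lceil K_0+K_1\ln(2^{r+1}/\delta)\rceil$ samples are taken in total. Summing over $r$ proves the bound. ∎

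### 3.2 Our Algorithm

Fix a target instance $I$ and $h\ge1$. The procedure $\mathsf{Trial}$ has the following parameters:

- a threshold $\xi$ and a margin $\gamma>0$;
- a weighting $v_x$ for each position $x$;
- numbers $K_0,K_1$, which set the cap $M=\lceil C_0(K_0+K_1\ln\eta^{-1})\rceil$ for a large universal constant $C_0$.

If $h<n$, it also has a set $\mathcal P$ of at most $2^h$ patterns and the target's best mean $\mu_{[1]}$. In that case, let $k^\circ$ be the index of the group containing rank $h+1$, and put

$$t^\circ=\lceil128\cdot4^{k^\circ}\ln\eta^{-1}\rceil,\qquad u=\sum_{k=0}^{k^\circ}2^{k-k^\circ-1}\langle2^{-k}\rangle.$$

For $c\in\mathcal P$, let $c(x)$ be the minimum of $k^\circ$ and the value of the pattern at $x$.

> **Algorithm 1: $\mathsf{Trial}(\eta)$**
>
> 1. Give every pattern in $\mathcal P$ weight $1$.
> 2. For $x=1,\dots,n$:
>    - (a) *Predict.* Let $\kappa_x$ be a weighted median of the values $c(x)$. Set $w_x=\frac13(v_x+u+\langle2^{-\kappa_x-2}\rangle)$.
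>    - (b) *Test.* Run $\mathsf{Test}(\xi,w_x,\eta)$ on position $x$ for at most $M$ samples. Let $N_x$ be the number used. The position *passes* if it is not discarded.
>    - (c) *Audit.* With probability $\min(N_x,t^\circ)/t^\circ$, do the following. Take $t^\circ$ fresh samples from $x$, with average $\hat\mu$. Let $\hat k$ be the integer with $2^{-\hat k}\le\max(\mu_{[1]}-\hat\mu,2^{-k^\circ})<2^{-\hat k+1}$. Halve the weight of every $c$ with $|c(x)-\hat k|\ge2$.
> 3. If exactly one position passed, take $\lceil128\gamma^{-2}\ln\eta^{-1}\rceil$ fresh samples from it, and return it if their average is at least $\xi+\gamma/8$. In all other cases, return nothing.
>
> If $h\ge n$, omit steps 1, 2(a) and 2(c), and use $w_x=v_x$.

**Lemma 3.3.** *For all parameters and every input, $\mathsf{Trial}(\eta)$ returns a suboptimal arm with probability at most $\eta$.*

*Proof.* Suppose the best mean of the input is at least $\xi$. The weighting used on the best arm is chosen before that arm is sampled. So it passes with probability at least $1-\eta$, and then no other arm can be returned. If instead all means are below $\xi$, the check in step 3 succeeds with probability at most $\eta$. ∎

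### 3.3 Analysis of the Running Time

We say that $(v_x)$ *fits* $\pi$ if there are numbers $0<d_i\le\Delta_{[i]}$, for $2\le i\le\min(h,n)$, such that

$$\sum_i d_i^{-2}\ln\frac1{v_{\pi(i)}(d_i)}\le K_0,\qquad\sum_i d_i^{-2}\le K_1.$$

**Lemma 3.4.** *Let the input be $\pi\circ I$. Suppose that $(v_x)$ fits $\pi$, that $K_1\ge H$, and that*

$$\Delta_{[2]}/2\le\gamma\le\Delta_{[2]},\qquad\mu_{[1]}-3\gamma/4\le\xi\le\mu_{[1]}-\gamma/4.$$

*If $h<n$, suppose also that the pattern of $\pi$ is in $\mathcal P$. Then, with probability at least $3/4$, $\mathsf{Trial}(\eta)$ returns the best arm within $O(K_0+K_1\ln\eta^{-1})$ samples.*

*Proof.* We first show that, with a constant independent of the cap $M$,

$$\mathbb E\sum_{i\ge2}N_{\pi(i)}=O(K_0+K_1\ln\eta^{-1}).\tag{2}$$

Arm $i\ge2$ has mean at most $\xi-\Delta_{[i]}/4$, so Lemma 3.1 applies to it with any $d\le\Delta_{[i]}$. Taking $d=d_i$ bounds the contribution of ranks $2,\dots,\min(h,n)$ as required.

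Call the remaining suboptimal arms, those of rank above $h$, *far*. Consider a far arm in $G_k$, at position $x$. Then $k\le k^\circ$, and

$$64\cdot4^k\ln\frac3{\eta\,u(2^{-k})}=64\cdot4^k\Big(\ln\frac3\eta+(k^\circ-k+1)\ln2\Big)\le t^\circ.$$

By Lemma 3.1, $\mathbb E(N_x-t^\circ)^+=O(4^k)$. These terms sum to $O(H)$ over the far arms, so it remains to bound the terms $\min(N_x,t^\circ)$.

Call the far arm *mispredicted* if $|\kappa_x-k|\ge3$. Let $Z$ be the expected sum of $\min(N_x,t^\circ)$ over the mispredicted arms, and let $Z'$ be the same for the other far arms. If an arm of gap $\Delta$ is not mispredicted, then $\Delta/32\le2^{-\kappa_x-2}\le\Delta$. Applying Lemma 3.1 conditionally on the past gives $Z'=O(H\ln\eta^{-1})$.

Call an audit *accurate* if $\hat\mu$ is within $2^{-k^\circ-1}$ of the true mean. Given the past, an audit is accurate with probability at least $1-2\eta^{16}\ge0.99$. Let $c^*$ be the pattern of $\pi$. An accurate audit has $|\hat k-c^*(x)|\le1$, so it leaves the weight of $c^*$ unchanged. At a mispredicted arm it also has $|\kappa_x-\hat k|\ge2$. Since $\kappa_x$ is a median, it then halves patterns carrying at least half of the total weight.

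Let $A$ count the accurate audits of mispredicted arms, and let $E$ count all inaccurate audits. Comparing the final weight of $c^*$ with the final total weight gives

$$2^{-E}\le2^h(3/4)^A,\qquad\text{hence}\qquad A\le3(h+E).$$

Exactly $h$ arms are not far. The choice of audit probabilities therefore gives

$$\mathbb EA\ge0.99\,Z/t^\circ,\qquad\mathbb EE\le0.01\big((Z+Z')/t^\circ+h\big).$$

It follows that $0.96Z\le3.03\,ht^\circ+0.03Z'$. By (1) with $i=h+1$, we have $ht^\circ=O(H\ln\eta^{-1})$. This proves (2).

Choose $C_0$ so that the expectation in (2) is at most $M/10$. A passing arm uses $M$ samples, so some suboptimal arm passes with probability at most $0.1$. The best arm is discarded with probability at most $\eta$, and it fails the check in step 3 with probability at most $\eta$.

In expectation, the audits cost no more than the tests. Since $\gamma^{-2}\le4H$, the expected total cost is $O(M)$. The cost exceeds ten times its expectation with probability at most $0.1$. The four failure probabilities sum to at most $1/4$. ∎

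### 3.4 Choosing the Advice

*Proof of the upper bounds in Theorems 1.4–1.6.* We may assume $b\le n$ and $h\ge1$, since $\mathsf{Ent}_{n,h}=\mathsf{Ent}_{b,1}=0$. For Theorems 1.4 and 1.5, take $h=\infty$ and $\Pi=\mathrm{Sym}(n)$. Set $\gamma=\Delta_{[2]}$ and $\xi=\mu_{[1]}-\gamma/2$, and let $\mathcal P$ be the set of patterns of $\Pi$.

Let $J=0$ if $b<8$, and $J=\lfloor\log_2b\rfloor-2$ otherwise. Put $s_j=\Delta_{[2^j+1]}$ for $0\le j\le J$. For $j<J$, *block $j$* consists of the ranks in $(2^j,2^{j+1}]$.

A *labeling* is a map $\varphi$ from positions to $\{0,\dots,J\}$. It *agrees* with $\pi$ if $\varphi(\pi(i))=j$ for every $j<J$ and every $i$ in block $j$. With $p_k$ as in Definition 1.3, a labeling defines the weightings

$$v_x=\frac13\Big(\langle s_{\varphi(x)}\rangle+\langle s_J\rangle+\sum_kp_k\langle2^{-k}\rangle\Big).$$

Suppose $\varphi$ agrees with $\pi$. We choose $d_i$ as follows.

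- In block $j$, let $d_i=s_j$. We have $s_0^{-2}\le H$. For $j\ge1$, the term $2^js_j^{-2}$ is at most twice the contribution of block $j-1$ to $H$. So the blocks contribute at most $3H$ to $\sum d_i^{-2}$.
- For $2^J<i\le b$, let $d_i=s_J$. Since $b<8\cdot2^J$, these ranks contribute at most $8H$, by (1).
- For $i>b$ with $i\in G_k$, let $d_i=2^{-k}$. These ranks contribute at most $4H$.

Thus $(v_x)$ fits $\pi$ with $K_1=15H$ and $K_0=17H+4H\,\mathsf{Ent}_{b,h}(I)$. Lemmas 3.2–3.4 give a $\delta$-correct algorithm $\mathbb A_\varphi$ that costs $O(H(\ln\delta^{-1}+\mathsf{Ent}_{b,h}(I)))$ on every $\pi\in\Pi$ with which $\varphi$ agrees.

Now draw the labels independently, giving label $j<J$ probability $2^{j-J}$ and label $J$ probability $2^{-J}$. The labeling agrees with a given ordering with probability

$$2^{-\sum_{j<J}(J-j)2^j}=2^{-(2^{J+1}-J-2)}\ge2^{-b/2}.\tag{3}$$

So some labeling agrees with at least this fraction of all orderings. This proves Theorem 1.5(2).

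If $J=0$, the only labeling agrees with every ordering, and the other two bounds follow. Otherwise, draw $2^b-1$ independent labelings. A given ordering agrees with none of them with probability at most $\exp(-(2^b-1)2^{-b/2})\le1/b$. Fix a choice that misses at most a $1/b$ fraction of $\Pi$.

For the last algorithm in the list, replace $\langle s_{\varphi(x)}\rangle$ by $J^{-1}\sum_{j<J}\langle s_j\rangle$. These weightings fit every ordering once $K_0$ is increased by $3H\ln J$. Using this algorithm on the missed orderings adds $O(H\ln J/b)=O(H)$ to the average. ∎

### 3.5 One Algorithm for All Instances

**Theorem 3.5.** *There is one algorithm, given only $n$, $\delta$ and an advice string, that is $\delta$-correct for every string and has the following property. For all $I,\pi,b$, some string of length $b+O(\log^2n+\log\log(4/\Delta_{[2]}))$ makes its expected cost on $\pi\circ I$ at most $O(H(\ln\delta^{-1}+\mathsf{Ent}_b(I)))$.*

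*Proof.* Assume $b\le n$. Let $\gamma$ be $\Delta_{[2]}$ rounded down to a power of $2$. Round every gap down to a power of $2$ and cap it at $2^{\lceil\log_2n\rceil}\gamma$. We mark quantities computed from these gaps with a tilde. The rounded gaps are specified by the exponent of $\gamma$ and by $\lceil\log_2n\rceil+1$ group sizes.

We have $H\le\tilde H\le4H+\gamma^{-2}/n\le6H$. The group at the cap contributes at most $\tilde H$ to $\tilde H\,\widetilde{\mathsf{Ent}}_b$. Every other group keeps its members and contributes at most $4Hp_k\ln(6/p_k)$. Hence $\tilde H\,\widetilde{\mathsf{Ent}}_b=O(H(1+\mathsf{Ent}_b(I)))$.

Whether a labeling agrees with an ordering depends on the positions of at most $b$ arms. By (3) and a union bound, some list of $\lceil2^{b/2}(b\ln n+1)\rceil$ labelings contains one that agrees with each ordering. Fix such a list for each $n$ and $b$.

The advice gives $b$, the rounded gaps, the index of an agreeing labeling, and the position of the best arm. From these, construct $v_x,K_0,K_1$ as in Section 3.4, with $h=\infty$ and the rounded gaps. The weightings fit $\pi$, because rounding only decreases gaps.

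Each trial first takes $128\gamma^{-2}$ samples from the advised best arm and sets $\xi$ to their average minus $\gamma/2$. With correct advice, the condition on $\xi$ in Lemma 3.4 holds with probability at least $1-2e^{-4}$, so the trial succeeds with probability at least $2/3$. Lemma 3.3 holds for any advice and any $\xi$; on a malformed string, the trial returns nothing. Lemma 3.2 completes the proof. ∎

## 4 A New Lower Bound for Best-1-Arm

In this section, $\tau_i$ is the total number of samples taken from the arm of rank $i$.

### 4.1 Two Lemmas on Sample Counts

The first lemma is standard; a version for one arm appears in [5].

**Lemma 4.1.** *For a $\delta$-correct algorithm, any ordering and any $i\ge2$, we have $\Pr[\tau_i\le\Delta_{[i]}^{-2}/100]\le1/4$.*

*Proof.* Let $t=\lfloor\Delta_{[i]}^{-2}/100\rfloor$. Let $\mathcal E_N$ be the event that arm $1$ is returned within $N$ samples and $\tau_i\le t$. If we raise arm $i$ to $\mu_{[1]}$ and lower arm $1$ by a small $\varepsilon>0$, then $\mathcal E_N$ is an error and has probability at most $\delta$. By continuity, this remains true for $\varepsilon=0$.

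The event depends on arm $i$ only through its first $t$ rewards. By Pinsker's inequality, restoring the mean of arm $i$ changes its probability by at most $\Delta_{[i]}\sqrt t/2\le0.05$. Let $N\to\infty$ and add the probability that arm $1$ is not returned. This gives $\Pr[\tau_i\le t]\le2\delta+0.05\le1/4$. ∎

The next lemma is our main tool. It holds for every algorithm, correct or not.

**Lemma 4.2.** *Let $F,G$ be disjoint sets of arms with gaps at most $D$, and with sizes $1\le f\le g$ respectively. Let $\ell\ge1$ and $\lambda=e^{-10\ell}$. Let $t\le\ell D^{-2}$ be a positive integer, and let $W\subseteq\{0,\dots,t\}$. Suppose the ordering is random, with a law invariant under permutations of $F\cup G$. Then, for any algorithm,*

$$\Pr\Big[\,|\{i\in G:\tau_i\in W\}|\ge\frac g2\ \text{ and }\ |\{i\in F:\tau_i\in W\}|<\frac{\lambda f}{32}\,\Big]\le3e^{-\lambda f/128}.$$

*Proof.* Condition on the positions of all other arms. The arms of $F\cup G$ are then assigned to $f+g$ fixed positions by a uniformly random bijection. Draw an infinite reward sequence for each position in advance, and call its first $t$ rewards its *prefix*.

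Let $q_d$ be the density of the prefix of an arm with gap $d$. For $z\in\mathbb R^t$, put $S(z)=\sum_j(z_j-\mu_{[1]})$, and let

$$R=\{z:|S(z)|\le tD+3\sqrt t\}.$$

For $0\le d\le D$, a prefix with density $q_d$ lies in $R$ with probability at least $0.99$. For $z\in R$,

$$\Big|\ln\frac{q_d(z)}{q_0(z)}\Big|=\Big|dS(z)+\frac{td^2}2\Big|\le\frac32\ell+3\sqrt\ell\le5\ell.$$

For the analysis only, we *mark* some of the $f+g$ positions, independently given everything else. A position with gap $d$ and prefix $z\in R$ is marked with probability

$$e^{-5\ell}q_0(z)/q_d(z)\in[\lambda,1].$$

A position with prefix outside $R$ is not marked. Let $Y$ be the set of marked positions whose sample count lies in $W$, and let $y=\lceil\lambda g/8\rceil$.

*Step 1: $Y$ is large.* By Hoeffding's inequality, at most $g/4$ arms of $G$ have a prefix outside $R$, except with probability $e^{-g/10}$. Suppose this holds and at least $g/2$ arms of $G$ have $\tau_i\in W$. Then at least $g/4$ arms have both a count in $W$ and a prefix in $R$. Given the ordering, the rewards and the algorithm's coins, these arms are marked independently, each with probability at least $\lambda$. So $|Y|\ge y$, except with probability $e^{-\lambda g/32}$.

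*Step 2: if $Y$ is large, it contains many arms of $F$.* The joint density of being marked and having prefix $z$ is $e^{-5\ell}q_0(z)\mathbf 1_R(z)$, whichever arm occupies the position. We can therefore generate the following independently of the bijection:

- the marks, and the prefixes of the marked positions;
- the algorithm's coins, and the rewards of arms outside $F\cup G$;
- for each position and each arm of $F\cup G$, the remaining rewards that the position would give if it held that arm. At an unmarked position these include a prefix, drawn from its law conditioned on not being marked.

Condition on all of this, and expose the bijection one position at a time. First expose the unmarked positions. Then run the algorithm, exposing a marked position when its $(t+1)$st sample is requested. The run up to the next exposure is always determined by what has been exposed so far.

After the last such exposure, the whole run is determined, whether it is finite or not. Hence so is $Y$, and no position in $Y$ has been exposed. Expose the remaining positions, leaving those in $Y$ until the end.

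Each position was chosen as a function of earlier outcomes, so the arms appear in a uniformly random order. The number of arms of $F$ among the last $y$ is thus hypergeometric, with mean $yf/(f+g)\ge\lambda f/16$. It is at least $\lambda f/32$, except with probability $e^{-\lambda f/128}$. If $|Y|\ge y$, all of these arms have $\tau_i\in W$.

Each of the three exceptional probabilities is at most $e^{-\lambda f/128}$, and the lemma follows. ∎

### 4.2 The Hard Orderings

Fix $I,b,h$, and let $\beta=\max(b,1)$. Let $G'_k$ be the set of ranks of $G_k$ in $(b,h]$, and let $n_k=|G'_k|$. For nonempty $G'_k$,

$$n_k4^{k-1}<p_kH\le n_k4^k.\tag{4}$$

Sort the groups into the classes $C_s=\{k:e^{-s-1}<p_k\le e^{-s}\}$, for $s\ge0$. Note that $|C_s|\le e^{s+1}$. Let $s_0\ge50$ be a sufficiently large universal constant. Call $s$ *crowded* if $s\ge s_0$ and $|C_s|\ge e^{s/2}$. The other classes contribute $O(1)$ to the entropy, so

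$$\mathsf{Ent}_{b,h}(I)\le O(1)+\sum_{s\text{ crowded}}(s+1)e^{-s}|C_s|.\tag{5}$$

For crowded $s$, obtain $C'_s$ from $C_s$ by deleting its $4$ smallest and its $2s$ largest indices. Let $U_s=\bigcup_{k\in C'_s}G'_k$. Let $\Gamma$ be the group of permutations of the arms that map each $U_s$ to itself and fix all other arms. It acts on orderings by composition.

**Lemma 4.3.** *For crowded $s$ and $k\in C'_s$, we have $n_k\ge\beta e^s$. Moreover, each orbit of $\Gamma$ has at most $2^h$ patterns.*

*Proof.* Let $\bar k=\max C_s$, so that $\bar k-k\ge2s$. By (1), $H>\beta4^{\bar k-1}$. By (4),

$$n_k\ge e^{-s-1}H4^{-k}\ge\beta e^{-s-1}4^{2s-1}\ge\beta e^s.$$

For the second claim, list $C_s$ as $k_1<k_2<\cdots$. By (4), $n_{k_j}\le4e\cdot4^{1-j}n_{k_1}$. Within an orbit, the set of positions occupied by $U_s$ is fixed. Encode a pattern on these positions by writing, for each position in turn, the $j$-bit unary code of $j$ if its arm is in $G'_{k_j}$. This encoding is injective. Its length is the same for all patterns, and is at most

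$$\sum_{j\ge5}jn_{k_j}\le4e\,n_{k_1}\sum_{j\ge5}j4^{1-j}\le n_{k_1}.$$

The groups $G'_{k_1}$ of different classes are disjoint, so the lengths sum to at most $h$. ∎

### 4.3 Proof of the Lower Bounds

**Proposition 4.4.** *Let $\Pi_0$ be a nonempty union of orbits of $\Gamma$, and let $\Pi\subseteq\Pi_0$ satisfy $|\Pi|\ge2^{-b}|\Pi_0|$. Then*

$$\mathcal L_b(I,\delta,\Pi)=\Omega\big(H(\ln\delta^{-1}+\mathsf{Ent}_{b,h}(I))\big).$$

*Proof.* Fix a list of $2^b$ $\delta$-correct algorithms. Draw $\pi$ uniformly from $\Pi$, and run the member of the list with the smallest expected cost on $\pi\circ I$. All probabilities below refer to this experiment.

Fix a crowded $s$, and put

$$\ell=s/50,\qquad\lambda=e^{-10\ell}=e^{-s/5},\qquad f=\lceil\beta e^s\rceil.$$

By Lemma 4.3, we can choose a set $F$ of $f$ arms from the group with the largest index in $C'_s$. For every other $k\in C'_s$, define the window

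$$W_k=\mathbb Z\cap\big(4^{k-1}/100,\ \ell\,4^{k-1}\big].$$

Call such a $k$ *quick* if the expected fraction of arms in $G'_k$ with $\tau_i>\ell4^{k-1}$ is at most $1/8$, and *slow* otherwise.

Suppose $k$ is quick. By Lemma 4.1, the expected fraction of $G'_k$ with $\tau_i\in W_k$ is at least $1-1/8-1/4=5/8$. So this fraction is at least $1/2$ with probability at least $1/4$.

Apply Lemma 4.2 with $G=G'_k$, $D=2^{-k+1}$, $t=\lfloor\ell4^{k-1}\rfloor$ and $W=W_k$. The lemma applies to each fixed algorithm when $\pi$ is uniform on $\Pi_0$. Restricting to $\Pi$ multiplies probabilities by at most $2^b$, and a union bound over the list costs another factor $2^b$. In our experiment, the event in the lemma thus has probability at most

$$4^b\cdot3e^{-\lambda f/128}\le3\cdot4^\beta\exp\big(-\beta e^{4s/5}/128\big)\le1/8.\tag{6}$$

Consequently, with probability at least $1/8$, at least $\lambda f/32$ arms of $F$ have $\tau_i\in W_k$. The expected fraction of $F$ with $\tau_i\in W_k$ is therefore at least $\lambda/256$.

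An integer belongs to at most $1+\log_4(100\ell)$ windows. Summing over the quick indices shows that there are at most

$$256\,e^{s/5}\big(1+\log_4(2s)\big)$$

of them. For large $s_0$, this number plus $2s+5$ is at most $e^{s/2}/2\le|C_s|/2$. Hence at least $|C_s|/2$ indices are slow.

By (4), the expected number of samples taken from a slow group is at least

$$\frac{n_k\,\ell\,4^{k-1}}8\ge\frac{\ell\,p_kH}{32}\ge\frac{s\,e^{-s-1}H}{1600}.$$

Sum over the slow groups of all crowded classes and use (5). The expected total cost is at least $c_1H\,\mathsf{Ent}_{b,h}(I)-c_2H$ for universal constants $c_1,c_2>0$. By Lemma 2.1, it is also $\Omega(H\ln\delta^{-1})$. A suitable convex combination of the two bounds proves the proposition. ∎

*Proof of the lower bounds in Theorems 1.4–1.6.* For Theorem 1.4, take $h=\infty$ and $\Pi=\Pi_0=\mathrm{Sym}(n)$. For Theorem 1.6, take $\Pi=\Pi_0$ to be one orbit of $\Gamma$, and use Lemma 4.3.

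For Theorem 1.5(1), take $h=\infty$ and $\Pi_0=\mathrm{Sym}(n)$, and let $\Pi$ be the set of orderings with $T_{\mathbb A}(\pi\circ I)\le cT_b$. If $|\Pi|\ge2^{-b}n!$, then Proposition 4.4 applies, while $\mathcal L_b(I,\delta,\Pi)\le cT_b$. This is a contradiction for small $c$. ∎

**Remark 4.5.** (Interaction does not help) Suppose the algorithm may request $b$ bits, one at a time, from a helper who knows the input and sees the run so far. The algorithm must be $\delta$-correct against every helper. Then the lower bounds of Theorems 1.4 and 1.6 still hold.

Indeed, the algorithm together with the helper strategy for a fixed ordering is an ordinary $\delta$-correct algorithm, so Lemmas 2.1 and 4.1 apply. For fixed rewards and coins, its run coincides with the run of one of the $2^b$ algorithms obtained by fixing the answers in advance. So the union bound (6) also holds. The proof uses nothing else about the advice.

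## 5 Concluding Remarks

Theorem 1.6 gives the complexity of the hardest family with a given number of patterns. A particular family may be much easier, and it would be interesting to characterize $\mathcal L_b(I,\delta,\Pi)$ for every $\Pi$, or at least for every subgroup of $\mathrm{Sym}(n)$. We also do not know whether the $\log^2n$ term in Theorem 3.5 can be removed. Finally, Lemma 4.2 assumes nothing about the task that the algorithm solves, so it may be useful for the corresponding trade-off in Best-$k$-Arm.
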